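# The Quantum Query Complexity of Estimating Linear Regression Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quantum algorithms can output least squares coefficients as classical data using a number of queries independent of the number $N_D$ of data points. For $d$ bounded explanatory variables, condition number $\kappa$ and entrywise error $\epsilon$, Kaneko, Miyamoto, Takeda and Yoshino used $O(d^{7/2}\kappa^4\epsilon^{-1}\log d)$ queries to the design matrix. Later results on tomography reduce this to $\tilde O(\kappa^2/\epsilon)$. We show that, under the same assumptions and for large $N_D$, the optimal number of queries is
$$\tilde\Theta\left(\min\left\{\frac{\kappa}{\epsilon},\frac{\kappa^2}{d\epsilon^2}\right\}\cdot\min\left\{\kappa,\ d+\frac{\kappa}{\sqrt d}\right\}\right).$$
Our algorithm improves on the tomography approach by a factor of up to $\sqrt d$, and its number of queries to the objective variable is also optimal up to logarithms. For $\kappa=O(d^{3/2})$ we determine the dependence on $N_D$ as well. The results extend to the Euclidean norm.

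## I. Introduction

Linear regression was among the first tasks in data analysis for which a quantum algorithm was proposed [2]. Many such algorithms return a quantum state, whereas applications usually need the values of the coefficients. Wang [3] obtained these values to additive error $\epsilon$ at a cost quadratic in $1/\epsilon$.

Kaneko, Miyamoto, Takeda and Yoshino [1] made this dependence linear. They estimate each entry of the normal equations by quantum amplitude estimation and then solve the equations classically. For $\epsilon\le1$, their Theorem 1 makes
$$O\left(\frac{d^{7/2}\kappa^4\log d}{\epsilon}\right)\quad\text{and}\quad O\left(\frac{d^{5/2}\kappa^4\log d}{\epsilon}\right)$$
queries to the entries of the design matrix and of the objective variable, respectively.

A better bound follows from tools that are now standard. Define
$$R:=\min\left\{\frac{\kappa}{\epsilon},\frac{\kappa^2}{d\epsilon^2}\right\},\qquad S:=\min\left\{\kappa,\ d+\frac{\kappa}{\sqrt d}\right\}.\tag{1}$$
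A state encoding the coefficients can be prepared with $\tilde O(\kappa)$ queries [4,5] and read out with $\tilde O(R)$ preparations [6]. The product $\tilde O(R\kappa)$ is the best $N_D$-independent bound that we know to follow directly from the literature. Each step is optimal in its own black-box model, but this does not make their combination optimal for regression.

In this paper we prove that the complexity is $\tilde\Theta(RS)$ for the design matrix and $\tilde\Theta(R)$ for the objective variable. One algorithm attains both. The assumptions of [1] force $\kappa=\Omega(\sqrt d)$, and there are four regimes for the design matrix, shown here without logarithmic factors.

| Range of $\kappa$ | Solver and tomography | This paper (upper and lower bound) |
|---|---|---|
| $\kappa\le d\epsilon$ | $\kappa^3/(d\epsilon^2)$ | $\kappa^3/(d\epsilon^2)$ |
| $d\epsilon\le\kappa\le d$ | $\kappa^2/\epsilon$ | $\kappa^2/\epsilon$ |
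| $d\le\kappa\le d^{3/2}$ | $\kappa^2/\epsilon$ | $d\kappa/\epsilon$ |
| $d^{3/2}\le\kappa$ | $\kappa^2/\epsilon$ | $\kappa^2/(\sqrt d\,\epsilon)$ |

For $\kappa>d$ our method uses no quantum linear solver. It first learns a classical preconditioner, with which a data point can be sampled according to its leverage in $O(\kappa/\sqrt d)$ queries and then read in $d$ queries. It then runs a preconditioned gradient iteration, estimating each gradient from such samples in superposition. The sampling weights make the cost depend on the residuals only through their mean square. The estimation errors are made independent and symmetric, so undoing the preconditioner loses no factor $\sqrt d$ in the max norm.

The lower bounds show that both terms in $d+\kappa/\sqrt d$ are needed. The first is the cost of evaluating a residual, and the second is the cost of finding rare influential data points. The bounds also cover the mid-sized data sets that motivated [1]. If $\kappa=O(d^{3/2})$, then for every $N_D\ge8d$ either our algorithm or reading the whole matrix is optimal up to logarithms.

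Section II fixes notation. Section III gives the algorithm. Section IV proves the lower bounds, treats the Euclidean norm and discusses related work. Section V is a summary, and the lemmas are proved in the Appendix.

## II. Preliminary

### A. Notations and definitions

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\infty$ for the max norm, and $\mathbf 1$ for the all-ones vector. The relation $A\preceq B$ means that $B-A$ is positive semidefinite. The condition number $\kappa(A)$ is the ratio of the largest singular value of $A$ to the smallest.

The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $\log(2d\kappa/\epsilon)$. They hide no dependence on $N_D$.

For a power of two $s$, the Hadamard matrix of order $s$ is Sylvester's matrix. Its entries are $\pm1$, its first row is $\mathbf 1$, and its rows $h_1,\dots,h_s$ satisfy $h_t\cdot h_{t'}=s\delta_{tt'}$ and $\sum_th_th_t^T=sI$.

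### B. Linear regression

The data are $(x_k,y_k)\in\mathbb R^d\times\mathbb R$ for $k=1,\dots,N_D$. The design matrix $X$ has rows $x_k^T=(x_k^{(1)},\dots,x_k^{(d)})$. Put
$$W:=\frac{X^TX}{N_D},\qquad z:=\frac{X^Ty}{N_D}.$$
If $X$ has rank $d$, the least squares coefficients are $a=W^{-1}z$. The residual $y-Xa$ is orthogonal to the columns of $X$, so every $a'\in\mathbb R^d$ satisfies
$$\frac{\|y-Xa'\|^2}{N_D}=\frac{\|y-Xa\|^2}{N_D}+(a'-a)^TW(a'-a).\tag{2}$$
The task is to output a classical vector $\hat a$ with $\|\hat a-a\|_\infty\le\epsilon$.

## III. Linear regression by preconditioned mean estimation

### A. Quantum subroutines

We count oracle queries and allow arbitrary input-independent gates between them. A *use* of a circuit may be controlled or inverted. We rely on three known results.

**Amplitude amplification** [11]. Suppose a circuit succeeds with probability $\sin^2\vartheta$, where $0\le\vartheta\le\pi/2$. For odd $m$, one can use it $m$ times to obtain success probability $\sin^2(m\vartheta)$, with the same state conditioned on success.

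**Mean estimation** [12, Theorem 1.1]. Suppose a circuit produces a real random variable $Y$. With $O(m\log(1/\gamma))$ uses, one obtains an estimate within $\sqrt{\operatorname{Var}Y}/m$ of $\mathbb EY$ with probability at least $1-\gamma$. The variance need not be known.

**Pseudoinversion** [5, Theorem 41]. Suppose $A$ is a block of a unitary $U$, and its nonzero singular values are at least $\delta$. For $0<\eta\le\delta\le1/2$, one can use $U$ a total of $O(\delta^{-1}\log(1/\eta))$ times to obtain a unitary with a block within $\eta$ of $\frac\delta2A^+$ in spectral norm.

We also need to estimate vectors with control over the distribution of the error. A *$\sigma$-probe* for $\mu\in\mathbb R^n$ is a circuit which, controlled on a register holding $u\in\mathbb R^n$, produces a real random variable $Y_u$ satisfying
$$\mathbb EY_u=u\cdot\mu,\qquad \mathbb EY_u^2\le u^T\Sigma u.$$
Here $\Sigma\succeq0$ is a matrix, not necessarily known, with $\operatorname{Tr}\Sigma\le\sigma^2$.

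**Lemma 1.** *Let $0<\eta\le\sigma$ and $0<\gamma\le1/2$. With $O\big(\frac{\sigma}{\eta\gamma}\log^3\frac n\gamma\big)$ uses of a $\sigma$-probe for $\mu\in\mathbb R^n$, one can output a vector whose law is within total variation distance $\gamma$ of the law of $\mu+\xi$. The coordinates of $\xi$ are independent, symmetric about zero and at most $\eta$ in absolute value. The law of $\xi$ depends only on $n,\sigma,\eta,\gamma$.*

The lemma combines Jordan's gradient algorithm [14], as applied to means in [13], with the random phase shift of [6].

### B. Assumptions

We adopt the four assumptions of [1].

**Assumption 1.** The data are accessed through the oracles
$$P_x:|i,k,b\rangle\mapsto|i,k,b\oplus x_k^{(i)}\rangle,\qquad P_y:|k,b\rangle\mapsto|k,b\oplus y_k\rangle,$$
where numbers are written in binary.

**Assumption 2.** $X$ has rank $d$, and a bound $\kappa\ge\kappa(X)$ is given.

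**Assumption 3.** All $x_k^{(i)}$ and $y_k$ lie in $[0,1]$.

**Assumption 4.** All diagonal entries of $W$ exceed a given constant $c>0$.

As in [1], implied constants may depend on $c$. Put
$$K:=\frac{\kappa}{c\sqrt d}.$$

**Lemma 2.** *Under Assumptions 2 to 4, we have $K\ge1$, $\ K^{-2}I\preceq W\preceq dI$ and $a^TWa\le1$.*

### C. Details of the method

Assumptions 1 to 4 hold throughout this subsection, and $0<\epsilon\le1$. We first record the bound given by a solver and tomography. It is essentially a consequence of [5,6], and we claim no novelty for it.

**Lemma 3.** *With $\tilde O(R\kappa)$ uses of $P_x$ and $\tilde O(R)$ uses of $P_y$, one can output $\hat a$ such that $\|\hat a-a\|_\infty\le\epsilon$ with probability at least $0.998$.*

The next two lemmas provide the sampler and the preconditioner.

**Lemma 4.** *Let a matrix $H\succeq W$ be known classically, and put*
$$\omega_k:=1+\frac{x_k^TH^{-1}x_k}{d}.$$
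*There is a circuit with $O(K)$ uses of $P_x$ that returns either "fail" or an index. It returns $k$ with probability exactly $\rho\,\omega_k/N_D$, where $\rho\in[1/100,1]$ does not depend on $k$.*

The number $\rho$ is unknown to the algorithm. In the iteration below it acts as a step size and does not move the fixed point.

**Lemma 5.** *With $\tilde O(d(d+K))$ uses of $P_x$, one can compute a matrix $H$ such that $W\preceq H\preceq6W$ with probability at least $0.999$.*

**Theorem 1.** *Let Assumptions 1 to 4 hold, let $0<\epsilon\le1$, and define $R,S$ by (1). There is a quantum algorithm that makes $\tilde O(RS)$ uses of $P_x$ and $\tilde O(R)$ uses of $P_y$, and outputs $\hat a$ with $\|\hat a-a\|_\infty\le\epsilon$ with probability greater than $0.99$.*

*Proof.* If $\kappa\le d$, then $S=\kappa$ and Lemma 3 applies. Suppose $\kappa>d$. Then $R=\kappa/\epsilon>d$, $\ S=\Theta(d+K)$ and $K\ge\sqrt d$. Set
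$$n_{\rm it}=\left\lceil600\ln\frac{5K}{\epsilon}\right\rceil,\qquad \eta=\frac{\epsilon}{600K\sqrt{\ln(1000d)}},\qquad\gamma=\frac1{1000\,n_{\rm it}}.$$
The algorithm has three steps.

1. Compute $H$ by Lemma 5, and stop unless $H\succeq K^{-2}I$. Put $M=H^{-1/2}$ and $a_0=0$.
2. For $t=0,\dots,n_{\rm it}-1$, define a random vector $Z_t$ as follows. Run the circuit of Lemma 4. On failure let $Z_t=0$. On outcome $k$, read $x_k$ and $y_k$ and let
$$Z_t=\frac{(y_k-x_k\cdot a_t)\,Mx_k}{\omega_k}.$$
Apply Lemma 1 to the circuit producing $Y_u=u\cdot Z_t$, with parameters $\sigma=4\sqrt d$, $\eta$ and $\gamma$. Call the result $\hat\mu_t$, and put $a_{t+1}=a_t+M\hat\mu_t$.
3. Output $a_{n_{\rm it}}$.

*Query count.* Step 2 uses its circuit $\tilde O(\sqrt d/\eta)=\tilde O(R)$ times in total. Each use costs $O(K+d)$ queries to $P_x$ and $O(1)$ queries to $P_y$. Step 1 costs $\tilde O(dS)$ queries to $P_x$, and $d<R$. This gives the stated bounds.

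*Validity of the probes.* Condition on $W\preceq H\preceq6W$, and define
$$e_t=H^{1/2}(a_t-a),\qquad G=I-\rho MWM.$$
Then $\|M\|\le K$, $\ \|G\|\le1-1/600$, and $\|e_0\|^2\le6\,a^TWa\le6$. By Lemma 4,
$$\mathbb EZ_t=\rho M(z-Wa_t)=-\rho MWMe_t.$$
Since $\|Mx_k\|^2\le d\,\omega_k$, Eq. (2) gives
$$\mathbb E\|Z_t\|^2=\frac{\rho}{N_D}\sum_k\frac{\|Mx_k\|^2}{\omega_k}(y_k-x_k\cdot a_t)^2\le d\,(1+\|e_t\|^2).$$
Take $\Sigma=\mathbb EZ_tZ_t^T$. The circuit is therefore a $4\sqrt d$-probe for $\mathbb EZ_t$ whenever $\|e_t\|\le\sqrt6+1$.

Consider the ideal process in which $\hat\mu_t=\mathbb EZ_t+\xi_t$, where the $\xi_t$ are independent copies of the noise in Lemma 1. It satisfies
$$e_{t+1}=Ge_t+\xi_t.$$
Hence $\|e_t\|\le\sqrt6+600\sqrt d\,\eta\le\sqrt6+1$ for every $t$, with certainty. Lemma 1 thus applies at every state reached by the ideal process. Coupling one step at a time, the actual and ideal processes agree except with probability $n_{\rm it}\gamma=10^{-3}$.

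*Accuracy.* In the ideal process,
$$a_{n_{\rm it}}-a=MG^{n_{\rm it}}e_0+\sum_{j=0}^{n_{\rm it}-1}MG^j\xi_{n_{\rm it}-1-j}.$$
The first term has norm at most $\sqrt6\,K\exp(-n_{\rm it}/600)<\epsilon/2$.

Each coordinate of the sum is a fixed linear combination of independent, centered variables bounded by $\eta$. The squares of its coefficients add up to at most $\sum_j\|MG^j\|^2\le600K^2$. By Hoeffding's inequality, its absolute value exceeds $\epsilon/2$ with probability at most
$$2\exp\left(-\frac{\epsilon^2}{4800K^2\eta^2}\right)=2(1000d)^{-75}.$$
A union bound over the coordinates contributes less than $10^{-3}$. The total failure probability is at most $0.003$. ∎

### D. Time complexity

Theorem 1 concerns queries, but the other operations are also explicit. They are uniform superpositions over indices, Fourier transforms, reflections, controlled rotations, and arithmetic on $d$-dimensional vectors and $d\times d$ matrices. The sampler also applies a known unitary of dimension $O(d)$, which takes $\tilde O(d^2)$ gates.

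Counting an arithmetic operation as one step, the overhead per query is polynomial in $d$ and polylogarithmic in $N_D$, $\kappa$ and $1/\epsilon$. As in [1], the cost of implementing the oracles must be added. We do not claim that the gate count is optimal.

## IV. Optimality and extension to the Euclidean norm

### A. Linear regression as a counting problem

We will hide many independent counting problems in one regression problem. It is convenient to allow negative entries at first.

For $L\ge1$, an *$L$-signed instance* is a pair $B\in[-1,1]^{N'\times n'}$, $b\in[-1,1]^{N'}$ with
$$B^TB/N'\succeq(2L)^{-2}I.$$
Its solution is $B^+b$. We call $b_k$ the *target* of row $k$.

**Lemma 6.** *Let $2n'\le d$ and $N_D\ge\max\{4N',8d\}$. Every $L$-signed instance can be converted into $N_D$ data points in dimension $d$ that satisfy Assumptions 3 and 4 with $c=1/2$, such that*
$$\kappa(X)<32L\sqrt d,\qquad (B^+b)_i=a_i-a_{n'+i}\quad(1\le i\le n').$$
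*Each entry of $X$ is a fixed function of at most one entry of $B$. Each entry of $y$ is a fixed function of at most one entry of $b$.*

The next lemma is a direct-sum form of Ambainis's adversary bound [16].

**Lemma 7.** *Let $U_0,U_1$ be disjoint sets of binary strings of equal length, joined by a biregular bipartite graph with at least one edge. Suppose that for each $v\in U_b$ and each position, at most a fraction $\pi_b$ of the neighbors of $v$ differ from $v$ at that position.*

*Draw $\theta\in\{0,1\}^s$ uniformly, and then independent uniform blocks $v_t\in U_{\theta_t}$. A quantum algorithm that outputs a guess for $\theta$ with at most $0.45s$ wrong bits in expectation makes $\Omega(s/\sqrt{\pi_0\pi_1})$ queries to the bits of the blocks.*

One of our constructions needs the following estimate to control unwanted correlations between columns.

**Lemma 8.** *Let $n\ge2$, $s\le n$ and $m=nq$. Let $u_1,\dots,u_m$ be independent, uniformly random rearrangements of fixed vectors in $\{\pm1\}^n$. Let $Z$ be the matrix with rows $(u_k-\mathbb Eu_k)/\sqrt m$. Fix $F\in\mathbb R^{m\times s}$ with $F^TF=I$, and $f\in\mathbb R^m$ with $\|f\|\le1$. With probability at least $0.98$,*
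$$\|Z^Tf\|\le\frac{10}{\sqrt q}\qquad\text{and}\qquad\|F^TZ\|\le\frac{12}{\sqrt q}.$$

### B. Lower bounds

**Theorem 2.** *Let $d\ge8$, $\kappa\ge3200\sqrt d$, $0<\epsilon\le1$ and $N_D\ge8d$. Suppose a quantum algorithm achieves $\|\hat a-a\|_\infty\le\epsilon$ with probability at least $2/3$ on every input satisfying Assumptions 1 to 4 with $c=1/2$. Then, in the worst case, it makes*

*(a) $\Omega(\min\{N_D,R\})$ uses of $P_y$;*

*(b) $\Omega(\min\{N_Dd,\ R\min\{\kappa,d\}\})$ uses of $P_x$;*

*(c) $\Omega(RS)$ uses of $P_x$, if $N_D\ge\kappa^3/(d\epsilon)$.*

*Each bound holds even if the other oracle is free.*

*Proof.* **Parameters.** Let $n$ be the largest power of two not exceeding $d/4$. Put
$$L=\left\lfloor\frac{\kappa}{32\sqrt d}\right\rfloor,\qquad\Delta_0=\frac{L}{100\epsilon},\qquad\Delta=\min\left\{\Delta_0,\frac{N_D}{16\sqrt n}\right\},\qquad\lambda=\frac{\Delta}{\Delta_0}.$$
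Then $L\ge100$, $\Delta\ge1$ and $0<\lambda\le1$. Let $s$ be the largest power of two not exceeding $\min\{n,\Delta^2\}$. Let $q$ be the largest odd integer not exceeding $\Delta/\sqrt s$.

If $s<n$, then $\Delta^2<2s$ and $q=1$. If $s=n$, then $q\le N_D/(16n)$. In both cases,
$$16nq\le N_D,\qquad \frac Lq\ge\frac{L\lambda}{q}\ge100\sqrt s\,\epsilon.\tag{3}$$
Also $sq\ge\Delta\sqrt s/3$. We have $\Delta_0\sqrt n=\Theta(\kappa/\epsilon)$ and $\Delta_0^2=\Theta(\kappa^2/(d\epsilon^2))$. When $\lambda<1$, we have $s=n$ and $\Delta\sqrt n=N_D/16$. It follows that
$$sq=\Omega(\lambda R)\ \text{ always},\qquad sq=\Omega(N_D)\ \text{ if }\lambda<1.\tag{4}$$

**Decoding.** In each part we build an $L$-signed instance from blocks as in Lemma 7, with each entry depending on at most one input bit. We convert it by Lemma 6 and run the algorithm. An oracle call then costs $O(1)$ bit queries, or none if that oracle does not depend on the blocks.

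Let $\alpha$ be the first $s$ coordinates of $B^+b$. With probability at least $2/3$, the algorithm yields $\hat\alpha$ with
$$\|\hat\alpha-\alpha\|\le2\sqrt s\,\epsilon.\tag{5}$$
Let $h_1,\dots,h_s$ be the Hadamard rows of order $s$. Under (5), $\sum_t(h_t\cdot(\hat\alpha-\alpha))^2\le4s^2\epsilon^2$. So at most $s/16$ indices have $|h_t\cdot(\hat\alpha-\alpha)|>8\sqrt s\,\epsilon$.

Each construction comes with a known threshold. Call $t$ *readable* if $h_t\cdot\alpha$ lies on the side of the threshold assigned to $\theta_t$, at distance greater than $8\sqrt s\,\epsilon$. We will show that the expected fraction of unreadable indices is at most $0.03$. Comparing $h_t\cdot\hat\alpha$ with the threshold then gives an expected fraction of wrong bits at most
$$1/3+1/16+0.03<0.45,$$
and Lemma 7 applies.

The families of instances are finite, and the inequalities for readability, $\kappa(X)$ and Assumption 4 are strict. Rounding the entries to sufficiently many binary digits therefore does not affect the argument.

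**Part (a).** Block $t$ consists of signs $\chi_{t,1},\dots,\chi_{t,q}$ with sum $(-1)^{\theta_t}$. For each $(t,l)$, take the row $h_t/L$ with target $\chi_{t,l}$. Then $N'=sq\le N_D/4$, the matrix $B$ is fixed, and $B^TB/N'=L^{-2}I$. The solution satisfies
$$h_t\cdot\alpha=(-1)^{\theta_t}L/q.$$
By (3), every index is readable with threshold zero.

Join two blocks if they differ in one sign. Then $\pi_0=\pi_1=2/(q+1)$. Lemma 7 gives $\Omega(sq)$ queries, and (4) proves (a).

**Part (b).** We now encode each sign as the majority of $n$ entries of the design matrix, in such a way that it appears in a residual. Let $g$ be the smallest even integer with $g\ge50\lambda\sqrt n/L$. Then $2\le g\le n$. Put
$$\tau=\frac{\lambda\sqrt n}{gL}\le\frac1{50}.$$
Block $t$ consists of strings $v_{t,1},\dots,v_{t,q}\in\{\pm1\}^n$ with $\mathbf 1\cdot v_{t,l}=g\chi_{t,l}$. As before, the signs $\chi_{t,l}$ add up to $(-1)^{\theta_t}$.

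The instance has $s+n\le d/2$ columns and four groups of $m=nq$ rows. By (3), its $N'=4m$ rows satisfy $4N'\le N_D$.

1. For each $(t,l)$, take $n/s$ rows $(h_t/L,\ \tau u)$ with target $0$. In each row, $u$ is $v_{t,l}$ rearranged by a fresh uniformly random permutation, chosen by the reduction.
2. For each $t$, take $m/s$ rows $(h_t/L,\ 0)$ with target $0$.
3. Take $m$ rows $(0,\ \mathbf 1/(L\sqrt n))$ with target $1$.
4. In the Hadamard matrix of order $n$, replace the first row by zero. For each resulting row $h'$, take $q$ rows $(0,h')$ with target $0$.

All targets are fixed. Write the unknown vector as
$$\big(Lp,\ \ rL\mathbf 1/\sqrt n+w\big),\qquad p\in\mathbb R^s,\quad r\in\mathbb R,\quad w\perp\mathbf 1.$$
For row $k$ of group 1, let $t(k)$, $\chi_k$ and $u_k$ be its block, sign and string. Let $F$ have rows $h_{t(k)}/\sqrt m$, so that $F^TF=I$. Let $\bar\chi$ be the unit vector with entries $\chi_k/\sqrt m$, and let $Z$ be as in Lemma 8.

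Since $\mathbb Eu_k=g\chi_k\mathbf 1/n$, the rows of $Z$ are orthogonal to $\mathbf 1$. The sum of squared residuals, divided by $m$, is
$$\|Fp+\lambda r\bar\chi+\tau Zw\|^2+\|p\|^2+(r-1)^2+\|w\|^2.\tag{6}$$
The quadratic parts of the last three terms show that the instance is $L$-signed for every choice of permutations.

We now minimize (6). For fixed $r$, the minimum over $p,w$ has the form $\beta r^2+(r-1)^2$, where $0\le\beta\le\lambda^2\le1$. At the optimum, therefore, $r=1/(1+\beta)\ge1/2$.

Minimizing first over $p$ and then over $w$ gives
$$p=-\tfrac12F^T(\lambda r\bar\chi+\tau Zw),\qquad(I+\tau^2Z^TQZ)\,w=-\tau\lambda r\,Z^TQ\bar\chi,$$
where $Q=I-\frac12FF^T$ satisfies $0\preceq Q\preceq I$. In particular, $\|w\|\le\tau\lambda r\|Z^TQ\bar\chi\|$.

Fix the blocks and apply Lemma 8 with $f=Q\bar\chi$. With probability at least $0.98$, the vector $\nu=\tau F^TZw$ satisfies
$$\|\nu\|\le\frac{120\tau^2\lambda r}{q}\le\frac{\lambda r}{20q}.$$
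Since $\sum_t(h_t\cdot\nu)^2=s\|\nu\|^2$, at most $s/100$ indices then have $|h_t\cdot\nu|>\lambda r/(2q)$.

On the other hand, $F^T\bar\chi=\frac1{sq}\sum_t(-1)^{\theta_t}h_t$. As $\alpha=Lp$, we get
$$h_t\cdot\alpha=-\frac L2\left(\frac{(-1)^{\theta_t}\lambda r}{q}+h_t\cdot\nu\right).$$
For every other index, this number has the sign of $-(-1)^{\theta_t}$, and by (3) its absolute value is at least $L\lambda/(8q)>8\sqrt s\,\epsilon$. With threshold zero, the expected fraction of unreadable indices is at most $0.02+0.01$.

For the graph, start from a block in $U_0$, choose a string of sum $g$, and change $g$ of its entries from $+1$ to $-1$. This graph is biregular, with
$$\pi_0=\pi_1=\frac2{q+1}\cdot\frac{2g}{n+g}\le\frac{4g}{qn}.$$
Because $g\le2+50\lambda\sqrt n/L$, Lemma 7 gives
$$\Omega(sqn/g)=\Omega\big(sq\min\{d,\kappa/\lambda\}\big)$$
queries. By (4), this is $\Omega(R\min\{d,\kappa\})$ if $\lambda=1$, and $\Omega(\min\{N_Dd,R\kappa\})$ if $\lambda<1$. This proves (b).

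**Part (c).** Here $16\sqrt n\,\Delta_0\le\kappa/\epsilon\le N_D$, so $\lambda=1$. Put $m=qL^2$. Block $t$ is a string $v_t\in\{0,1\}^m$ of Hamming weight $q+\theta_t$.

For each $(t,l)$, take the row $v_{t,l}h_t$ with target $0$ and the row $h_t/L$ with target $1$. The rows of the second kind make the instance $L$-signed. The number of rows is admissible, since
$$4N'=8sqL^2\le8\sqrt n\,\Delta_0L^2\le\kappa^3/(d\epsilon)\le N_D.$$
The sum of squared residuals is
$$\sum_t\Big[(q+\theta_t)(h_t\cdot\alpha)^2+q\,(h_t\cdot\alpha-L)^2\Big].$$
It is minimized at $h_t\cdot\alpha=qL/(2q+\theta_t)$. The two possible values differ by at least $L/(6q)$. With their midpoint as threshold, every index is readable, because $L/(12q)>8\sqrt s\,\epsilon$ by (3).

Join strings that differ in one bit. Then $\pi_0=1/(m-q)$ and $\pi_1=1/(q+1)$. Lemma 7 gives $\Omega(sqL)=\Omega(R\kappa/\sqrt d)$ queries.

Since $\lambda=1$, part (b) also gives $\Omega(R\min\{\kappa,d\})$. Finally, $S\le\min\{\kappa,d\}+\kappa/\sqrt d$, which proves (c). ∎

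### C. Extensions

If $\kappa=O(d^{3/2})$, then $S=\Theta(\min\{\kappa,d\})$. Moreover, either oracle can be replaced by a table of all its values. Theorems 1 and 2 therefore give the following.

**Corollary 1.** *In the parameter range of Theorem 2, the optimal number of uses of $P_y$ is $\tilde\Theta(\min\{N_D,R\})$. If also $\kappa=O(d^{3/2})$, the optimal number of uses of $P_x$ is $\tilde\Theta(\min\{N_Dd,RS\})$.*

The same arguments settle the Euclidean version of the problem.

**Corollary 2.** *Theorems 1 and 2 remain true for the requirement $\|\hat a-a\|\le\epsilon$, with $R$ replaced by $\sqrt d\,\kappa/\epsilon$ and the condition in Theorem 2(c) replaced by $N_D\ge\kappa^3/(\sqrt d\,\epsilon)$.*

*Proof.* For the upper bound, apply Theorem 1 with error $\epsilon/\sqrt d$.

For the lower bounds, run the proof of Theorem 2 with $\epsilon'=\epsilon/\sqrt n$ in place of $\epsilon$. Then $\Delta\ge\sqrt n$, so $s=n$, and $R$ becomes $\Theta(\sqrt d\,\kappa/\epsilon)$. The accuracy of the algorithm enters only through (5). That inequality now reads $\|\hat\alpha-\alpha\|\le2\epsilon$, which follows from $\|\hat a-a\|\le\epsilon$. ∎

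### D. Related previous works

The closest algorithmic precedent is due to Apers and Gribling [8]. They combine a spectral approximation with the multivariate mean estimator of [13] to estimate preconditioned gradients. Song, Yin and Zhang [9] and Liu and Ji [10] use quantum row sampling to approximate the optimal regression objective. These bounds need no condition number, but they grow as $\sqrt{N_D}$ and use different error criteria.

Shao [7] samples from leverage scores through a block-encoding, which takes $\tilde O(\kappa)$ queries per sample in our model. Lemma 4 is cheaper because it has a classical preconditioner at hand. The decreasing regularization used to prove Lemma 5 is a classical technique; see [19].

Hard instances that combine counting with a Hadamard transform are known from multivariate mean estimation [13], and Theorem 2(a) is an adaptation of that idea. The elementary counting problems are those of Nayak and Wu [17]. Parts (b) and (c) realize compositions of these problems inside a design matrix with bounded entries and a prescribed condition number.

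Chen and de Wolf [20] prove quantum lower bounds for norm-constrained regression, with error measured in the loss. The recent optimal linear system algorithms [21,22] output quantum states.

## V. Summary

Under the assumptions of [1] and for large $N_D$, estimating all regression coefficients to error $\epsilon$ takes $\tilde\Theta(RS)$ queries to the design matrix and $\tilde\Theta(R)$ queries to the objective variable. A linear solver followed by tomography is optimal up to logarithms for $\kappa\le d$. For larger $\kappa$, preconditioned mean estimation saves a factor of order $\min\{\kappa/d,\sqrt d\}$, and no further polynomial saving is possible.

Two questions remain open. One is to determine the logarithmic factors. The other is the dependence on $N_D$ when $\kappa\gg d^{3/2}$ and $R\ll N_D\ll\kappa^3/(d\epsilon)$, where our upper and lower bounds need not match.

## Appendix: Proofs of the lemmas

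### 1. Proof of Lemma 1

Choose an odd $r=O(\log(n/\gamma))$ with $ne^{-r/8}\le\gamma/3$, and put $\zeta=\gamma/(3r)$. Let $J$ be the least power of two with $J\ge\max\{8\sigma/\eta,\ 6nr/\gamma\}$. Put $\phi=2\mu/\eta$. Since $\mu_i^2\le\Sigma_{ii}\le\sigma^2$, we have $|\phi_i|\le J/4$.

For $j\in\{0,\dots,J-1\}^n$, define $u=u(j)$ by $u_i=(j_i-(J-1)/2)/J$. We first approximate the product state
$$|\Phi\rangle=J^{-n/2}\sum_je^{2\pi\mathrm i\,u\cdot\phi}|j\rangle.$$
Start from the uniform superposition over $j$. Run mean estimation for $Y_u$ coherently, with $m=\lceil18\sigma/(\eta\zeta)\rceil$ and failure probability $\zeta^2/8$. Multiply by $e^{4\pi\mathrm i\hat Y/\eta}$, where $\hat Y$ is the estimate, and undo the estimation.

The squared distance of the result from $|\Phi\rangle|0\rangle$ is
$$\mathbb E_u\mathbb E\left|e^{4\pi\mathrm i(\hat Y-u\cdot\mu)/\eta}-1\right|^2\le\left(\frac{4\pi}{m\eta}\right)^2\mathbb E_u[u^T\Sigma u]+\frac{\zeta^2}2\le\zeta^2.$$
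Here $\mathbb E_u[u^T\Sigma u]\le\sigma^2$, because the $u_i$ are independent, centered and bounded by $1/2$.

We prepare $r$ copies, which takes the stated number of uses. Treating them as exact copies of $|\Phi\rangle$ changes the output law by at most $r\zeta=\gamma/3$.

On register $i$ of each copy, draw a fresh uniform $\tau\in[0,1)$ and apply the phase $e^{2\pi\mathrm ij_i\tau/J}$. Apply the inverse Fourier transform and measure, obtaining $l$. Let $\hat\phi_i$ and $x$ be the representatives in $[-J/2,J/2)$ of $l-\tau$ and $l-\tau-\phi_i$ modulo $J$.

Given $\tau$, the outcome $l$ has probability $f(x)$, where
$$f(x)=\frac{\sin^2(\pi x)}{J^2\sin^2(\pi x/J)}\le\frac1{4x^2}.$$
As $(l,\tau)$ varies, $x$ covers $[-J/2,J/2)$ exactly once. So $x$ has the symmetric density $f$, whatever the value of $\phi_i$. These errors are independent across registers and copies, and
$$\Pr[|x|>2]\le1/4,\qquad\Pr[|x|\ge J/4]\le2/J.$$

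Output $\eta/2$ times the coordinatewise median of the $r$ estimates. Except with probability $2nr/J\le\gamma/3$, every estimate equals $\phi_i+x$. By Hoeffding's inequality, all $n$ medians of the errors lie in $[-2,2]$ except with probability $ne^{-r/8}\le\gamma/3$.

Define $\xi_i$ as $\eta/2$ times the median error in coordinate $i$ if that median lies in $[-2,2]$, and as zero otherwise. This $\xi$ has the required properties. ∎

### 2. Proof of Lemma 2

Since $x_k^{(i)}\ge(x_k^{(i)})^2$, the average of $\mathbf 1\cdot x_k$ over $k$ is at least $\operatorname{Tr}W>cd$. By Jensen's inequality,
$$\|W\|\ge\frac{\mathbf 1^TW\mathbf 1}{d}>c^2d.$$
Thus $\lambda_{\min}(W)\ge\|W\|/\kappa^2\ge K^{-2}$. The diagonal entries of $W$ are at most one, which gives $K\ge1$ and $\|W\|\le\operatorname{Tr}W\le d$. Taking $a'=0$ in (2) gives $a^TWa\le\|y\|^2/N_D\le1$. ∎

### 3. Proof of Lemma 3

On input $|i\rangle$, prepare a uniform superposition over $k$. Rotate an ancilla so that its $|0\rangle$ amplitude is $x_k^{(i)}$, and erase the queried value. Then apply the inverse of the uniform preparation to the register holding $i$.

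This circuit uses two queries and has $A=X/\sqrt{N_Dd}$ as a block. By Lemma 2, the singular values of $A$ exceed $\delta=1/(2K\sqrt d)$. Similarly, two uses of $P_y$ prepare a state whose ancilla-zero component is $y/\sqrt{N_D}$.

Put $\eta=\epsilon/(8K)$, and apply pseudoinversion with accuracy $\min\{\eta,\delta\}$. Since $\frac\delta2A^+y/\sqrt{N_D}=a/(4K)$, we obtain a unitary $V$ whose amplitudes $\psi_i=\langle0,i|V|0\rangle$ satisfy
$$\|\psi-a/(4K)\|\le\eta.$$
It uses $P_x$ a total of $\tilde O(\kappa)$ times and $P_y$ twice.

If $d\le\eta^{-2}$, let $\mathcal I=\{1,\dots,d\}$. Otherwise measure $\lceil\eta^{-2}\ln(1000d)\rceil$ copies of $V|0\rangle$, and let $\mathcal I$ consist of those $i$ for which $|0,i\rangle$ is observed. With probability at least $0.999$, the set $\mathcal I$ contains every $i$ with $|\psi_i|\ge\eta$. In both cases $|\mathcal I|=\tilde O(\min\{d,\eta^{-2}\})$.

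For nonzero $u\in\mathbb R^{\mathcal I}$, perform a Hadamard test between $V|0\rangle$ and $\sum_iu_i|0,i\rangle/\|u\|$, and multiply its $\pm1$ outcome by $\|u\|$. This is a $\sqrt{|\mathcal I|}$-probe for $(\operatorname{Re}\psi_i)_{i\in\mathcal I}$, with $\Sigma=I$. Lemma 1 with $\gamma=10^{-3}$ estimates these numbers to error $\eta$ with $\tilde O(\sqrt{|\mathcal I|}/\eta)=\tilde O(R)$ uses of $V$.

Output $4K$ times the estimates on $\mathcal I$, and zero elsewhere. With probability at least $0.998$, every error is at most $8K\eta=\epsilon$. ∎

### 4. Proof of Lemma 4

Prepare a uniform superposition over $k$ and a fair coin qubit. On heads, declare success with probability $K^{-2}$.

On tails, use two queries to prepare a state whose ancilla-zero component is $x_k/\sqrt d$. With a second ancilla, apply a unitary having $H^{-1/2}/K$ as a block. Such a unitary exists because $H\succeq K^{-2}I$. Declare success if both ancillas are zero.

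The probability of success with index $k$ is $\omega_k/(2K^2N_D)$. The average weight is
$$\bar\omega=1+\operatorname{Tr}(H^{-1}W)/d\in[1,2].$$
So the total success probability $\sin^2\vartheta$ lies in $[1/(2K^2),1/K^2]$.

Amplify with the largest odd $m\le K$. Then $m\ge K/3$ and $m\vartheta\le K\cdot\frac\pi2\sin\vartheta\le\frac\pi2$. Consequently,
$$\sin^2(m\vartheta)\ge\left(\frac{2m\vartheta}{\pi}\right)^2\ge\frac{2}{9\pi^2}>\frac1{50}.$$
The conditional law of $k$ is unchanged, so the claim holds with $\rho=\sin^2(m\vartheta)/\bar\omega$. ∎

### 5. Proof of Lemma 5

Put $W_t=W+2^{-t}dI$ and $T=\lceil\log_2(dK^2)\rceil$. We maintain
$$W_t\preceq H_t\preceq3W_t,$$
starting with $H_0=2dI$. Since $W\preceq W_T\preceq2W$, the matrix $H_T$ has the required property.

Given $H_t$, let $M=H_t^{-1/2}$. Run the sampler of Lemma 4 for $H_t$ independently $m$ times, and read each returned row. With sums over the successful runs, form
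$$\hat\rho=\frac1m\sum\frac1{\omega_k},\qquad\hat V=\frac1m\sum\frac{x_kx_k^T}{\omega_k}.$$
Their expectations are $\rho$ and $\rho W$. The matrix $M\hat VM$ is an average of independent matrices $Y$ with $0\preceq Y\preceq dI$ and $\mathbb EY\preceq I$. In particular, $\mathbb EY^2\preceq dI$.

We use the matrix Bernstein inequality [15, Theorem 1.4]. For independent, centered, symmetric $d\times d$ matrices $Y'_l$ with $\|Y'_l\|\le b$ and $\|\sum_l\mathbb E(Y'_l)^2\|\le v$, it states that
$$\Pr\Big[\big\|\textstyle\sum_lY'_l\big\|\ge x\Big]\le2d\exp\big(-x^2/(2v+2bx/3)\big).$$
Take $\beta=1/2500$, $b=d$, $v=md$ and $x=m\beta$, and apply Hoeffding's inequality to $\hat\rho$. For a suitable $m=O(d\log(2d(T+1)))$, we get
$$\|M(\hat V-\rho W)M\|\le\beta,\qquad|\hat\rho-\rho|\le\beta$$
except with probability $10^{-3}/(T+1)$.

On this event, $\hat W=\hat V/\hat\rho$ satisfies
$$\|M(\hat W-W)M\|\le\frac{2\beta}{1/100-\beta}=\frac1{12}.$$
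Therefore $\pm(\hat W-W)\preceq H_t/12\preceq W_t/4\preceq W_{t+1}/2$. The choice $H_{t+1}=2(\hat W+2^{-t-1}dI)$ preserves the invariant.

If $\hat\rho=0$ or $H_t\not\succeq K^{-2}I$, we stop. This can happen only after a failure already counted. The total cost is $O(Tm(K+d))$. ∎

### 6. Proof of Lemma 6

Let $D$ be the power of two with $d\le D<2d$. Put $r_1=\lfloor N_D/(4N')\rfloor$ and $r_2=\lfloor N_D/(4D)\rfloor$. Both $2r_1N'$ and $2r_2D$ lie in $[N_D/4,N_D/2]$.

Split the coordinates into groups of sizes $n'$, $n'$ and $d-2n'$. Take the following data points.

- For each row $B_k$ and each sign, take $r_1$ copies of $x=\frac78\mathbf 1\pm\frac18(B_k,-B_k,0)$ with $y=\frac12\pm\frac18b_k$.
- Write the first $d-n'$ entries of a Hadamard row of order $D$ as $(h,h')$, with $h$ of length $n'$. For each such row and each sign, take $r_2$ copies of $x=\frac78\mathbf 1\pm\frac18(h,h,h')$ with $y=\frac12$.
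- Fill the remaining places with $x=\frac78\mathbf 1$ and $y=\frac12$.

All entries of $X$ lie in $[3/4,1]$ and all entries of $y$ lie in $[0,1]$, so Assumptions 3 and 4 hold.

For $a'=(p,p',p'')$, the cross terms cancel between opposite signs. Thus
$$\|Xa'-y\|^2=N_D\left(\tfrac78\mathbf 1\cdot a'-\tfrac12\right)^2+\frac{2r_1}{64}\|B(p-p')-b\|^2+\frac{2r_2D}{64}\left(\|p+p'\|^2+\|p''\|^2\right).$$
The first and third terms depend only on $(p+p',p'')$. Hence the minimizer has $p-p'=B^+b$.

The quadratic part gives
$$a'^TWa'\ge\frac1{256}\left(\frac{\|p-p'\|^2}{4L^2}+\|p+p'\|^2+\|p''\|^2\right)\ge\frac{\|a'\|^2}{1024L^2}.$$
Together with $\|W\|<\operatorname{Tr}W\le d$, this shows $\kappa(X)<32L\sqrt d$. ∎

### 7. Proof of Lemma 7

Let $D_0,D_1$ be the two degrees, and let $\Gamma$ be the adjacency matrix divided by $\sqrt{D_0D_1}$. Let $\Gamma_j$ retain only the edges whose endpoints differ at position $j$.

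The norm of a nonnegative matrix is at most the geometric mean of its largest row sum and its largest column sum. Applied to the off-diagonal blocks, this gives $\|\Gamma\|\le1$ and $\|\Gamma_j\|\le\sqrt{\pi_0\pi_1}$. The unit vector $\varphi$ with entries $(2|U_b|)^{-1/2}$ on $U_b$ satisfies $\varphi^T\Gamma\varphi=1$.

Purify the algorithm, and hold the input in an additional register initialized to $\varphi^{\otimes s}$. Let $\Gamma^{(t)}$ act on block $t$, and let $\mathcal P$ be the expectation of $\sum_t\Gamma^{(t)}$. Initially $\mathcal P=s$, and input-independent gates leave it unchanged.

We may take the queries to be phase queries. A query to position $j$ of block $t$ conjugates $\Gamma^{(t)}$ into $\Gamma^{(t)}-2\Gamma_j^{(t)}$ and fixes the other terms. Different query positions correspond to orthogonal subspaces. One query therefore changes $\mathcal P$ by at most $2\sqrt{\pi_0\pi_1}$.

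At the end, let $p_t$ be the probability that output bit $t$ is wrong. The operator $\Gamma^{(t)}$ flips $\theta_t$ and leaves the output alone, so it exchanges the subspaces in which this bit is right and wrong. Its expectation is thus at most $2\sqrt{p_t(1-p_t)}$. By concavity,
$$\mathcal P\le2s\sqrt{0.45\cdot0.55}=s\sqrt{0.99}.$$
So $\mathcal P$ has decreased by $\Omega(s)$, which requires $\Omega(s/\sqrt{\pi_0\pi_1})$ queries. ∎

### 8. Proof of Lemma 8

Put $\bar u_k=u_k-\mathbb Eu_k$. These vectors are independent and centered, with $\mathbb E\|\bar u_k\|^2\le n$. Hence $\mathbb E\|Z^Tf\|^2\le n/m=1/q$. By Markov's inequality, the first bound fails with probability at most $0.01$.

The coordinates of a uniformly random rearrangement are negatively associated [18]. In particular, for nonnegative increasing functions of distinct coordinates, the expectation of the product is at most the product of the expectations. With Hoeffding's lemma, this gives
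$$\mathbb Ee^{\pm w\cdot\bar u_k}\le e^{\|w\|^2/2}$$
for vectors $w$ with nonnegative entries. For the minus sign, apply the argument to $-u_k$.

Splitting a general $w$ into its positive and negative parts and using Cauchy–Schwarz gives $\mathbb Ee^{w\cdot\bar u_k}\le e^{\|w\|^2}$.

For unit vectors $p\in\mathbb R^s$ and $w\in\mathbb R^n$, independence and $\|Fp\|=1$ now yield
$$\mathbb E\exp(x\,p^TF^TZw)\le e^{x^2/m}\qquad(x\in\mathbb R).$$
Chernoff's bound gives $\Pr[p^TF^TZw>6/\sqrt q]\le e^{-9n}$.

The two unit spheres have $1/4$-nets of sizes at most $9^s$ and $9^n$. The norm $\|F^TZ\|$ is at most twice the maximum of $p^TF^TZw$ over these nets [23, Chapter 4]. The second bound therefore fails with probability at most $9^{2n}e^{-9n}<0.01$. ∎
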